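# Beating the Configuration LP for Budgeted Allocations with Small Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline budgeted allocation when every bid is at most $\beta$ times the smallest budget. The known approximation ratio is $1-\beta/4$, and we show that no bound relative to the configuration LP can exceed $1-\beta/4+O(\beta^{3/2})$. We then pass this barrier. For every fixed, sufficiently small $\beta$, we give a randomized polynomial-time algorithm with ratio $1-\beta/4+\beta/\ln^{44}(1/\beta)$. In a special case, where every bid below a bidder's largest bid is at most $1-\gamma$ times that bid, we obtain $1-\beta/4+\Omega(\gamma^2\beta)$. This second result only requires each bid to be at most $\beta$ times the bidder's own budget.

## 1 Introduction

A search engine that sells keywords to advertisers can collect no more from an advertiser than its budget. The *Budgeted Allocation* problem models this constraint. There is a set $U$ of bidders and a set $V$ of keywords. Bidder $i$ has a budget $B_i$ and bids $b_{ij}\ge0$ on keyword $j$. Each keyword goes to at most one bidder, and bidder $i$ pays the smaller of $B_i$ and its total bid on the keywords it receives. We want to maximize the total payment, whose optimum we call $\mathrm{OPT}$. The problem is *uniform* if all nonzero bids on a keyword are equal.

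Azar et al. [2] gave a $2/3$-approximation for the offline problem, assuming that no bid exceeds the smallest budget. (We write ratios as numbers below 1.) In sponsored search, bids are usually far smaller than budgets [7]. If they are at most a $\beta$ fraction of the budgets, Chakrabarty and Goel [3] obtain the ratio $1-\beta/4$, which matches the integrality gap of the natural LP.

Later improvements for large bids [4, 5] use the stronger *configuration LP*. For small bids that LP loses essentially the same $\beta/4$, as we show below. It is therefore natural to suspect that its integrality gap is the approximability threshold of the problem. We prove that, for small $\beta$, a polynomial-time algorithm does better.

### 1.1 Our Results

Our main result keeps the assumption of [2] in the quantitative form $\max_{i,j}b_{ij}\le\beta\min_iB_i$, and allows otherwise arbitrary bids. For every fixed, sufficiently small $\beta$, we give a randomized polynomial-time algorithm with ratio
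$$1-\frac\beta4+\frac{\beta}{\ln^{44}(1/\beta)}$$
(Section 2). Under the same assumption, the integrality gap of the configuration LP is at most $1-\beta/4+O(\beta^{3/2})$, even for uniform instances with equal budgets and two prices (Section 4).

For a special case we improve the coefficient $1/4$ itself. Call an instance *$\gamma$-separated* if, for every bidder, each bid below its largest bid is at most $1-\gamma$ times that largest bid. For example, bids that are powers of two are $1/2$-separated. For $\gamma$-separated instances with $b_{ij}\le\beta B_i$ we obtain $1-\beta/4+c\gamma^2\beta$, where $c>0$ is an absolute constant (Section 3). The gap of the configuration LP on $1/2$-separated instances is at most $1-\beta/4+O(\beta^2)$.

These are results about approximability, not practical algorithms. The main theorem needs a very small $\beta$, and the exponent of its running time depends on $\beta$. We do not know how to remove the logarithmic factor for general bids, or how to prove the main theorem assuming only $b_{ij}\le\beta B_i$.

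### 1.2 Related Work

For unrestricted bids, Andelman and Mansour [1] obtained the ratio $1-1/e$. Chakrabarty and Goel [3] and Srinivasan [11] reached $3/4$. Kalaitzis et al. [5] used the configuration LP to exceed $3/4$ by a small constant in two special cases, and showed that its gap is at most $2\sqrt2-2$. Kalaitzis [4] exceeded $3/4$ in general. It is NP-hard to beat $15/16$ [3], and Unique-Games-hard to beat $227/243$ [12].

Our last step is the rounding of Shmoys and Tardos [10]. The idea that this rounding is tight only on nearly half-integral solutions, which one should treat separately, comes from [4, 5]. Viswanathan [13] modifies such solutions before rounding to improve the ratio for Nash social welfare. Those analyses compare with the configuration LP. Ours compares with an optimal integral allocation, and shows that a known fractional solution can be moved towards it in small groups of bidders.

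We also use conformal decomposition into elementary vectors [9]. Our use of level sets of random-walk probabilities is in the spirit of evolving sets [8].

## 2 The Algorithm for General Bids

### 2.1 High-level Idea

Rounding loses a full quarter of a bid at a bidder only if, for almost every threshold, its fractional number of keywords above that threshold is close to a half-integer. In an optimal allocation these numbers are integers. So we perturb a fractional solution at random, in directions that change the numbers but almost preserve the loads.

The difficulty is that a bidder's bids may be nearly equal. Changing its count by $1/2$ at constant load then takes about $1/\beta$ exchanges, and these must be balanced almost exactly at other bidders. Our main lemma shows that a perturbation towards the optimum can be cut into almost balanced parts. Each part makes the counts integral at a bounded set of bidders, so a linear program can search for the parts.

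The rest of this subsection is also used in Section 3. Fix numbers $a_i>0$ with $\max_jb_{ij}\le a_i\le\beta B_i$, where $\beta\le1$, and put $A=\beta\cdot\mathrm{OPT}$. Unallocated keywords go to a dummy bidder with zero bids, so a fractional allocation $x\ge0$ has $\sum_ix_{ij}=1$. Write
$$L_i(x)=\sum_jb_{ij}x_{ij},\qquad N_i(x,u)=\sum_{j:\,b_{ij}>u}x_{ij}.$$
Let $\|s\|$ be the distance from $s$ to the nearest integer.

Define the *smoothed profit*
$$H_i(L)=L-\max_{0\le\theta\le1}\{\theta(L-B_i)+a_i\theta(1-\theta)\}.$$
The maximum is attained at the point $\theta_i(L)$ of $[0,1]$ nearest to $\frac12+\frac{L-B_i}{2a_i}$. The function $H_i$ is concave, with derivative $1-\theta_i(L)$. With $d=\min(1,|L-B_i|/a_i)$,
$$\min(B_i,L)-H_i(L)=\frac{a_i(1-d)^2}4\le(1-d)\frac\beta4\min(B_i,L).\tag{1}$$
Put $H(x)=\sum_iH_i(L_i(x))$ and $\theta_i(x)=\theta_i(L_i(x))$, and define
$$g_i(x)=\min_{0\le\theta\le1}\Big\{(\theta-\theta_i(x))^2+\frac{\min(\theta,1-\theta)}{a_i}\int_0^{a_i}\|N_i(x,u)-\theta\|\,du\Big\}.$$

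**Lemma 1.** *A fractional allocation $x$ can be rounded in randomized polynomial time with expected profit at least $H(x)+\sum_ia_ig_i(x)$.*

*Proof.* As in [10], sort each bidder's keywords by decreasing bid and cut their fractions into consecutive slots of mass 1. Sample a matching of keywords to slots with these marginals. The number of keywords with $b_{ij}>u$ given to $i$ then has mean $N_i(x,u)$, and equals its floor or its ceiling. The load of $i$ is the integral of this number over $u$.

Let $f_u$ be the fractional part of $N_i(x,u)$, and let $\theta$ be the probability that $i$ exceeds its budget. The expected excess is at most
$$\theta(L_i(x)-B_i)+\int_0^{a_i}\big(\min(\theta,f_u)-\theta f_u\big)\,du.$$
The integrand is at most $\theta(1-\theta)-\min(\theta,1-\theta)|\theta-f_u|$. Also, the expression maximized in $H_i$ lies at least $a_i(\theta-\theta_i(x))^2$ below its maximum. Subtracting the excess from the expected load $L_i(x)$ gives the claim. □

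Let $x^0$ maximize $H$; this is a convex quadratic program. Let $x^*$ be an optimal integral allocation. By giving surplus to the dummy, we may assume that both have all loads at most $B_i+a_i$. Superscripts $0$ and $*$ refer to these two allocations. By (1) and Lemma 1,
$$\mathrm{OPT}-A/4\le H(x^*)\le H(x^0)\le\mathrm{OPT}.\tag{2}$$

Put $\lambda_i=1-\theta_i^0$ and
$$R_i(\delta)=H_i(L_i^0)+\lambda_i\delta-H_i(L_i^0+\delta).$$
The function $R_i$ is convex and 1-Lipschitz. Its derivative $\theta_i(L_i^0+\delta)-\theta_i^0$ is $1/(2a_i)$-Lipschitz, so
$$a_i\big(\theta_i(L_i^0+\delta)-\theta_i^0\big)^2\le R_i(\delta)\le\frac{\delta^2}{4a_i}.\tag{3}$$

For each $x^0_{ij}>0$ and $k\ne i$, a *transfer* is an arc with tail $i$ and head $k$ that passes the share $x^0_{ij}$ to $k$. Its cost is $x^0_{ij}(\lambda_ib_{ij}-\lambda_kb_{kj})$, which is nonnegative because $x^0$ is optimal. The transfers with the same pair $(i,j)$ form a *group*. A *move* $z$ is a nonnegative combination of arcs. It is *feasible* if its coefficients sum to at most 1 in every group.

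Write $x[z]$ for the resulting allocation, $\delta_i(z)$ for the change in the load of $i$, and $\kappa(z)$ for the cost of the transfers. The last two are linear in $z$. We have $\kappa(z)=-\sum_i\lambda_i\delta_i(z)$, and hence
$$H(x[z])=H(x^0)-\kappa(z)-\sum_iR_i(\delta_i(z)).\tag{4}$$
Let $z^*$ be the feasible move that passes every share to its owner in $x^*$.

**Lemma 2.** *Suppose that $H(x^0)+\sum_ia_ig_i(x^0)<\mathrm{OPT}-A/4+\eta A$. Then:*

1. *$\kappa(z^*)+\sum_iR_i(\delta_i(z^*))\le\eta A$, and so $\sum_ia_i(\theta_i^*-\theta_i^0)^2\le\eta A$;*
2. *$\sum_ia_ig_i(x^0)\le\eta A$;*
3. *the bidders with $|\theta_i^*-\frac12|\le0.01$ and $\beta B_i\le2a_i$ satisfy $\sum a_i\ge(1-204\eta)A$.*

*Proof.* Let $v_i$ be the payment of $i$ in $x^*$, and let $\sigma_i=v_i-H_i(L_i^*)$. The three nonnegative quantities
$$H(x^0)-H(x^*),\qquad\sum_ia_ig_i(x^0),\qquad\sum_i(\beta v_i/4-\sigma_i)$$
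have sum below $\eta A$. With (3) and (4), this gives the first two claims.

By (1), a bidder that is not as in the third claim has $\sigma_i\le0.98\,\beta v_i/4$. These bidders therefore have $\sum\beta v_i/4\le50\eta A$. The remaining ones have $\sum\sigma_i\ge A/4-51\eta A$, and each has $\sigma_i\le a_i/4$. □

In a matrix with at most two nonzero entries per column, the *deficiency* of a column is 2 minus its number of nonzero entries.

**Lemma 3.** *Every nonnegative kernel vector of such a matrix is a sum of nonnegative kernel vectors, called* pieces, *each supported on columns of total deficiency at most 2.*

*Proof.* Decompose the vector along extreme rays of the cone of nonnegative kernel vectors. If a ray is supported on $k$ columns, these have rank $k-1$, so they meet at least $k-1$ rows. Each row that they meet contains at least two of their nonzero entries. Hence they have at least $2k-2$ nonzero entries. □

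We also use the following fact. If $Y$ is uniform on an interval of length at least $\mu$, where $0<\mu\le1/2$, then
$$\Pr[\|Y\|\le s]\le2s/\mu\quad\text{for all }s\ge0.\tag{5}$$
Indeed, an interval of length $\mu'$ contains measure at most $2s\lceil\mu'\rceil$ of points with $\|Y\|\le s$. Thus $\|Y\|$ stochastically dominates a uniform variable on $[0,\mu/2]$.

### 2.2 The Algorithm

**Theorem 4.** *There is a $\beta_0>0$ such that the following holds for every fixed $\beta\le\beta_0$. On instances with $\max_{i,j}b_{ij}\le\beta\min_iB_i$, Algorithm 1 runs in polynomial time and has expected profit at least $\big(1-\beta/4+\beta/\ln^{44}(1/\beta)\big)\mathrm{OPT}$.*

Put $K=1/\beta$ and $\Lambda=\ln K$. Scale so that all bids are at most 1 and all budgets are at least $K$, and take $a_i=1$. All hidden constants are absolute, and $K$ is sufficiently large. Let $\ell=2^q$ be the least power of two that is at least $9K^4$, and let $M=\ell^{4q+1}$.

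Put $\rho_i(x)=\int_0^1\|N_i(x,u)-\theta_i(x)\|\,du$. Then
$$\theta_i(x)\in[\tfrac14,\tfrac34]\quad\Longrightarrow\quad g_i(x)\ge\rho_i(x)^2/16.\tag{6}$$
To see this, consider $\theta$ in the definition of $g_i$. If $|\theta-\theta_i(x)|\ge\rho_i(x)/4$, the first term suffices. Otherwise the second term is at least $\frac18\cdot\frac34\rho_i(x)$, which suffices because $\rho_i(x)\le1/2$.

Call $i$ a *candidate* if $B_i\le2K$, $|\theta_i^0-\frac12|\le0.02$ and $\rho_i(x^0)\le0.01$. By (1) and (2), $\sum_i\min(B_i,L_i^0)\le\frac43\mathrm{OPT}$. So there are at most $2A$ candidates.

For bookkeeping we give every bidder two more arcs, each forming its own group. They do not affect $x[z]$.

- The *spill* arc has tail $i$, removes load $(B_i-1-L_i^0)^+$, and is free.
- The *fill* arc has head $i$, adds load $L_i^0$, and costs $\theta_i^0$ per unit of load.

Let $\operatorname{bal}_i(z)$ be the net load that all the arcs of $z$ add at $i$. Let $\operatorname{loss}(z)$ be the cost of all arcs plus $\sum_i|\operatorname{bal}_i(z)|$. Let $\operatorname{vol}(z)$ be the total load removed at tails plus the total load added at heads.

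A *type* $\tau$ consists of a nonempty set $C_\tau$ of at most $M$ candidates and, for each $i\in C_\tau$, a set $S_i$ of at most $6K$ keywords. A move $z$ *realizes* $\tau$ if $x[z]_{ij}=\mathbf 1[j\in S_i]$ whenever $i\in C_\tau$ and $b_{ij}>1/2$. Put $\varepsilon_i=K^{-3}$ for candidates and $\varepsilon_i=0$ for other bidders.

Program (P) maximizes $W=\sum_\tau w_\tau|C_\tau|$ over weights $w_\tau\ge0$ and moves $y^\tau,\bar z$, subject to these constraints.

1. Either $w_\tau=0$ and $y^\tau=0$, or $z^\tau=y^\tau/w_\tau$ is feasible and realizes $\tau$.
2. The move $\bar z$ is feasible, $\sum_\tau y^\tau\le\bar z$, and $\sum_{\tau:\,i\in C_\tau}w_\tau\le1$ for all $i$.
3. $\operatorname{vol}(\bar z)\le15H(x^0)$.
4. $\operatorname{loss}(\bar z)+\sum_{\tau,i}\big(|\operatorname{bal}_i(y^\tau)|-\varepsilon_iw_\tau\big)^+\le\beta H(x^0)/\Lambda^{21}$.

The first constraint is linear in $(w_\tau,y^\tau)$ after multiplying through by $w_\tau$. So (P) is a linear program, and it has the zero solution.

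**Algorithm 1: approximation for general bids**

> **Input:** Bidders, keywords, bids, budgets and $\beta$.
> **Output:** An allocation.
>
> 1. Compute $x^0$ and solve (P). Put $t=1/(4\Lambda)$.
> 2. Independently for each $\tau$, make $\tau$ *active* with probability $w_\tau$. Let $\xi_\tau$ be uniform in $[0,1]$ if $\tau$ is active, and 0 otherwise.
> 3. Form $z=\frac t2\big(\bar z-\sum_\tau y^\tau\big)+t\sum_\tau\xi_\tau z^\tau$.
> 4. Obtain $z'$ by zeroing every group whose coefficients in $z$ sum to more than 1.
> 5. Round $x^0$ and $x[z']$ by Lemma 1, and return the better result.

We ignore the arbitrarily small error caused by using finite precision for the parameters and for sampling. The next two lemmas are proved in Sections 2.3 and 2.4.

**Lemma 5.** *Rounding $x[z']$ gives expected profit at least $H(x^0)+2^{-17}t^2W-O(A/\Lambda^{21})$.*

**Lemma 6.** *If the hypothesis of Lemma 2 holds with $\eta=\Lambda^{-44}$, then (P) has value $\Omega(A/\Lambda^{18})$.*

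*Proof of Theorem 4.* For fixed $\beta$ there are polynomially many types, so the running time is polynomial. If the hypothesis of Lemma 2 fails for $\eta=\Lambda^{-44}$, rounding $x^0$ gives the claimed profit. Otherwise, by Lemmas 5 and 6, rounding $x[z']$ gives $H(x^0)+\Omega(A/\Lambda^{20})$. By (2), this exceeds the claimed profit. □

### 2.3 The Rounding Step

*Proof of Lemma 5.* For a candidate $i$ and any move $z$, let $\hat\rho_i(z)=\int_0^1\|N_i(x[z],u)-\theta_i^0\|\,du$. Define
$$\Phi(z)=H(x^0)-4\operatorname{loss}(z)+\frac1{16}\sum_{i\text{ candidate}}\hat\rho_i(z)^2.$$

We first check that, for feasible $z$, rounding $x[z]$ gives at least $\Phi(z)$. The function $R_i$ vanishes on $[0,(B_i-1-L_i^0)^+]$, and its slope is at least $-\theta_i^0$ everywhere. So $R_i(\delta_i(z))$ is at most $|\operatorname{bal}_i(z)|$ plus the cost of the fill arc. By (4), $H(x[z])\ge H(x^0)-\operatorname{loss}(z)$.

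For a candidate,
$$g_i(x[z])\ge\hat\rho_i(z)^2/16-|\delta_i(z)|.$$
If $|\delta_i(z)|\le0.4$, this follows from (6), since $\theta_i$ moves by at most $|\delta_i(z)|/2$. Otherwise the right side is negative. Finally, candidates have no spill and have $\theta_i^0\ge0.48$, so their values $|\delta_i(z)|$ sum to at most $3\operatorname{loss}(z)$. This proves the check.

We now bound $\mathbb E\,\Phi(z)$ for the move of Step 3, and then account for Step 4.

*The loss.* Since $\mathbb Ez=t\bar z/2$,
$$\mathbb E\operatorname{loss}(z)\le\operatorname{loss}(\bar z)+\sum_i\mathbb E\Big|\sum_\tau(\xi_\tau-\mathbb E\xi_\tau)\operatorname{bal}_i(z^\tau)\Big|.$$
Write $\operatorname{bal}_i(z^\tau)=s_i^\tau+r_i^\tau$, where $s_i^\tau$ is its truncation to $[-\varepsilon_i,\varepsilon_i]$. The terms $r_i^\tau$ contribute at most $\sum w_\tau|r_i^\tau|$. Together with $\operatorname{loss}(\bar z)$, this is at most $A/\Lambda^{21}$ by constraint 4.

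The terms $s_i^\tau$ vanish outside the candidates. By independence and Cauchy–Schwarz, they contribute at most
$$\sum_i\Big(\varepsilon_i\sum_\tau w_\tau|s_i^\tau|\Big)^{1/2}\le\big(2A\cdot K^{-3}\operatorname{vol}(\bar z)\big)^{1/2}=O(A/K).$$

*The gain.* A candidate satisfies $\int_0^1\|N_i(x^0,u)-\frac12\|\,du\le0.03$. Hence $\|N_i(x^0,u)\|\ge1/4$ for a set of $u\in[\frac12,1]$ of measure at least $1/4$.

With probability at least $\frac12\sum_{\tau:\,i\in C_\tau}w_\tau$, some type $\tau$ containing $i$ is active. Condition on the set of active types, choose one such $\tau$, and condition on all amplitudes other than $\xi_\tau$. For $u\ge1/2$ the number $N_i(x[z^\tau],u)$ is an integer. So, for $u$ in the set above, $N_i(x[z],u)$ is uniform on an interval of length at least $t/4$. By (5), the conditional mean of $\hat\rho_i(z)$ is at least $t/64$. Therefore
$$\frac1{16}\sum_i\mathbb E\hat\rho_i(z)^2\ge2^{-17}t^2W.$$

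*Step 4.* Fix a group. Each $z^\tau$ has total coefficient at most 1 in it, and the $w_\tau$-weighted sum of these totals is at most 1. Condition on any one variable $\xi_\tau$. For the group to be zeroed, the other types must contribute more than $1/t-3/2$ to $\sum\xi_{\tau'}z^{\tau'}$ in this group. The exponential moment of that contribution is at most $e^{e-1}$, so this has probability at most $e^{4-1/t}\le K^{-3}$.

Thus $\mathbb E\operatorname{vol}(z-z')\le K^{-3}\operatorname{vol}(\bar z)=O(A/K^2)$. Deleting arcs does not increase their cost. It changes $\sum_i|\operatorname{bal}_i|$ and $\sum_i\hat\rho_i^2$ by at most the deleted volume. Hence $\mathbb E\,\Phi(z')\ge\mathbb E\,\Phi(z)-O(A/K^2)$. □

### 2.4 Cutting the Optimal Move into Local Parts

The following lemma, proved in Section 2.5, concerns an arbitrary circulation with equal throughput at all vertices. It packs into the circulation many almost balanced subflows, each of which saturates all edges at a bounded set of vertices.

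**Lemma 7.** *Let $P$ be a doubly stochastic matrix on a set $T$ of $n$ states, and let $\ell=2^q$ with $q\ge1$. There is a finite family of triples $(C,h,w)$, with $\emptyset\ne C\subseteq T$, $h:T\times T\to[0,1]$ and $w>0$, such that:*

1. *$|C|\le\ell^{4q+1}$, and $h(u,v)=1$ whenever $u\in C$ or $v\in C$;*
2. *$\big|\sum_uP(u,v)h(u,v)-\sum_uP(v,u)h(v,u)\big|\le2/\ell$ for every $v$;*
3. *summing over the family, $\sum w\,h(u,v)\le1$ for every pair $(u,v)$;*
4. *summing over the family, $\sum w|C|=\Omega(n/q^{18})$.*

*Proof of Lemma 6.* Let $T$ be the set of candidates with $|\theta_i^*-\theta_i^0|\le0.01$. By Lemma 2 and (6), $|T|\ge(1-O(\eta))A\ge A/2$.

*The optimal move has small loss.* Put
$$\omega_i=(B_i-1-L_i^*)^+-(B_i-1-L_i^0)^+.$$
Extend $z^*$ by filling load $\omega_i$ if $\omega_i\ge0$, and by spilling load $-\omega_i$ otherwise. The extended move is feasible, uses neither extra arc at bidders of $T$, and has $\operatorname{bal}_i(z^*)=2(\theta_i^*-\theta_i^0)$.

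The fill cost $\theta_i^0\omega_i$ is at most $R_i(\delta_i(z^*))$, because $R_i$ has slope $-\theta_i^0$ at loads below $B_i-1$. A bidder with nonzero balance has load above $K-1$ in $x^0$ or $x^*$, so there are $O(A)$ such bidders. Lemma 2 and Cauchy–Schwarz now give
$$E:=\operatorname{loss}(z^*)=O(\sqrt\eta\,A)=O(A/\Lambda^{22}).$$
Every load in $x^0$ or $x^*$ is at most twice its truncation to the budget. Hence $\operatorname{vol}(z^*)\le2\sum_i(L_i^0+L_i^*)\le15H(x^0)$.

*From the move to a circulation.* Let $e_i$ denote the $i$th unit vector. We construct a matrix $c\ge0$ on $T\times T$ with all row and column sums $2K$, and moves $z^{ik}$ with $\sum z^{ik}\le z^*$, such that:

- on every arc with an end at $i\in T$, the moves indexed by pairs containing $i$ add up to $z^*$;
- the error vectors $\operatorname{err}^{ik}=\operatorname{bal}(z^{ik})-c_{ik}(e_k/\lambda_k-e_i/\lambda_i)$ have total $\ell_1$ norm $O(E)$.

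Form a matrix with one row for the balance of each real bidder outside $T$. It has a column for each arc, and one more column for each row, whose single entry absorbs that row's balance under $z^*$. Decompose $z^*$, together with these extra coordinates, by Lemma 3. The balances of the pieces outside $T$ have total absolute value at most $E$.

Each arc end in $T$ contributes to the deficiency, so a piece has at most two such ends. The *value* of an end at $i$ is $\lambda_i$ times the load that the piece adds or removes there. Recall that $\lambda_i\in[0.48,0.52]$ on $T$. Discard the pieces with no end in $T$.

A piece with two ends in $T$ consists only of transfers and is balanced outside $T$. Its cost therefore equals its tail value minus its head value in $T$. Assign it to the pair formed by its two ends, ordered so that a head comes second if there is one. Add its head value to the corresponding entry of $c$. Its error in $T$ is at most a constant times its cost.

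Among the pieces with one end in $T$, write the total tail value at $i$ as $F\pi_i$ and the total head value at $k$ as $F'\pi'_k$, where $\pi,\pi'$ are probability vectors. Summing $\lambda_i\operatorname{bal}_i(z^*)$ over $T$ shows that $|F-F'|\le E$. Give the pair $(i,k)$ a $\pi'_k$ fraction of the pieces with tail $i$ and a $\pi_i$ fraction of those with head $k$. Add $\min(F,F')\pi_i\pi'_k$ to $c_{ik}$. These pieces contribute total error $O(E)$.

So far, every row or column sum of $c$ is at most $0.52(2K+1)\le2K$. The differences between corresponding row and column sums have total absolute value $O(E)$. Equalize them by adding total weight $O(E)$ to entries $c_{ik}$ for which $i$ has the smaller row sum and $k$ has the smaller column sum. Then increase the diagonal until all sums equal $2K$. The total error remains $O(E)$.

*The solution of (P).* Apply Lemma 7 to $P=c/(2K)$. For each triple $(C,h,w)$, form the move
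$$z^h=\sum_{i,k}h(i,k)z^{ik}\le z^*.$$
It agrees with $z^*$ on every arc with an end in $C$. So it realizes the type given by $C$ and the sets $S_i$ of keywords with $b_{ij}>1/2$ that $x^*$ gives to $i$. Each $S_i$ has at most $2(2K+1)\le6K$ elements.

The balance of $z^h$ is $\sum h(i,k)\operatorname{err}^{ik}$ plus a vector supported on $T$. By property 2, the entries of that vector have absolute value at most $2K(2/\ell)/0.48\le K^{-3}$.

Take $\bar z=z^*$. For each type, let $w_\tau$ and $y^\tau$ be the sums of $w$ and $wz^h$ over its triples. Constraints 1–3 hold, with constraint 2 following from properties 1 and 3. By property 3 and convexity, the left side of constraint 4 is at most
$$E+\sum_{i,k}\|\operatorname{err}^{ik}\|_1=O(A/\Lambda^{22}),$$
so that constraint holds as well. Since $q=O(\Lambda)$, property 4 gives $W=\Omega(A/\Lambda^{18})$. □

### 2.5 The Localization Lemma

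We look for sets in which the Markov chain of $P$ lingers, and from which it then spreads over far more states. The subflow of a set follows the chain in both directions until it has spread.

*Proof of Lemma 7.* Let $(X_s)_{s\in\mathbb Z}$ be the stationary chain with transition matrix $P$ and uniform marginals. Its time reversal has matrix $P^{\mathsf T}$. A time interval $[s,s']$ with $s<s'$ is a *$j$-jump* if
$$P^{s'-s}(X_s,X_{s'})\le\ell^{-4j}.$$

*Choosing a scale.* For $0\le j\le q+1$, let $D_j$ be the least power of two $D<\ell$ such that both $[-D,0]$ and $[0,D]$ contain a $j$-jump. Put $D_j=\ell$ if there is no such $D$. This sequence is nondecreasing and takes at most $q+1$ values, so two consecutive terms agree. Hence we can fix $j\le q$ and $D$ with
$$\Pr[D_j=D_{j+1}=D]\ge4p,\qquad p=\frac1{4(q+1)^2}.$$

Put $m=\lceil D/2\rceil$. If $D<\ell$, call a state $v$ *mobile* if, given $X_0=v$, each of $[-D,0]$ and $[0,D]$ contains a $(j+1)$-jump with probability at least $p$. If $D=\ell$, every state is mobile.

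The probability that $D_{j+1}=D$ and $X_0$ is not mobile is at most $2p$. When $D_j=D$, one of $[1-m,0]$ and $[0,m-1]$ contains no $j$-jump. Call time $s$ *typical* if $X_s$ is mobile and $[s,s+m-1]$ contains no $j$-jump. The lemma is invariant under time reversal, so we may assume that time 0 is typical with probability at least $p$.

Consider the typical times $s$ for which $[s,s+m-1]$ contains fewer than $pm/2$ typical times. A block of $m$ consecutive times contains fewer than $pm/2$ of these, as one sees from the earliest one. So the following event has probability at least $p/2$:

> $\mathcal E$: the interval $[0,m-1]$ contains no $j$-jump, and contains at least $pm/2$ times with mobile states.

*Choosing the sets.* Let $G=\sum_{s=0}^{m-1}P^s$, whose row and column sums equal $m$. For a set $S$, write $G(v,S)$ and $G(S,v)$ for the corresponding partial sums. For a state $a$ and an integer $r$ with $-4jq\le r\le q$, define
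$$S(a,r)=\{v:2^r\le G(a,v)<2^{r+1}\},\qquad w(a,r)=2^r/m.$$
There are at most $J=6q^2$ values of $r$. Each set has at most $\ell^{4j+1}$ elements. The sets containing a given state $v$ have total weight at most $\sum_aG(a,v)/m=1$.

Put $\delta=p^3/(1536J^2)$. The *core* $C(a,r)$ consists of the mobile states $v$ of $S=S(a,r)$ with
$$G(v,S)\ge\delta m\quad\text{and}\quad G(S,v)\ge\delta m.\tag{7}$$
We claim that
$$\sum_{a,r}w(a,r)|C(a,r)|\ge\frac{np^2}{32J}.\tag{8}$$

Call a pair $0\le s\le s'<m$ *poor* if $X_s$ and $X_{s'}$ lie in the same set $S=S(X_0,r)$, and either $G(X_s,S)<\delta m$ or $G(S,X_{s'})<\delta m$. Given $X_0=a$, the expected number of pairs with $(X_s,X_{s'})=(u,v)$ is at most $G(a,u)G(u,v)$. The first alternative therefore accounts for at most $\delta m^2$ pairs in expectation. Since $G(a,u)\le2G(a,v)$ within one set, the second accounts for at most $2\delta m^2$.

On $\mathcal E$, every state visited during $[0,m-1]$ lies in some $S(X_0,r)$. So one such set receives $k\ge pm/(2J)$ visits at mobile states. If fewer than $k/2$ of these visits are in its core, then at least $k/4$ of them violate the same inequality of (7). These produce at least $k^2/32$ poor pairs. By Markov's inequality, this happens with probability at most $384\delta J^2/p^2=p/4$.

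Thus the expected number of $s\in[0,m-1]$ with $X_s\in\bigcup_rC(X_0,r)$ is at least $\frac p4\cdot\frac{pm}{4J}$. That expectation equals $\frac1n\sum_{a,r}G(a,C(a,r))$, which is at most $\frac{2m}n\sum_{a,r}w(a,r)|C(a,r)|$. This proves (8).

*Choosing the subflows.* Fix a nonempty core $C$ and consider the path $X_0,\dots,X_\ell$. For each visit $X_s\in C$, mark the steps after $s$ up to the first time $s'$ at which $[s,s']$ contains a $(j+1)$-jump. If there is no such time, mark the steps up to time $\ell$. Mark the steps before $s$ symmetrically. When $P(u,v)>0$, let
$$h(u,v)=\frac1\ell\sum_{s=0}^{\ell-1}\Pr\big[\text{step }(s,s+1)\text{ is marked}\mid X_s=u,\ X_{s+1}=v\big].$$
When $P(u,v)=0$, let $h(u,v)$ be the indicator that $u\in C$ or $v\in C$. Property 1 holds.

The difference in property 2 is $n/\ell$ times the expected number of maximal marked intervals ending at state $v$, minus the same quantity for intervals starting at $v$. Intervals ending at time $\ell$ contribute at most $1/\ell$.

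Any other interval ending at $v$ yields times $s_1\le s_2<s_3$ such that $X_{s_1}\in C$, $X_{s_3}=v$, and $[s_2,s_3]$ is a $(j+1)$-jump. There are at most $\ell^3$ triples of times. By the Markov property, each has probability at most $(|C|/n)\ell^{-4(j+1)}$. These intervals therefore contribute at most $\ell^2|C|\ell^{-4(j+1)}\le1/\ell$. The same bounds hold for starting points, which proves property 2.

*Congestion.* Start the chain at any state. The expected total weight of the cores visited during times $0,\dots,D$ is at most $3/\delta$. Indeed, by (7), the first visit to $C(a,r)$ is followed in expectation by at least $\delta m$ visits to $S(a,r)$ within $m$ times, counting that visit. On the other hand, the weighted number of all visits to these sets during times $0,\dots,D+m-1$ is at most $D+m\le3m$.

Now run the chain for at most $\ell$ steps, stopping once it has completed a $(j+1)$-jump. We claim that the expected total weight of the cores it visits is at most $\Gamma=3/(\delta p)$. If $D=\ell$, this is the bound just proved. Otherwise, start a phase of $D$ steps whenever the chain is in a core and no phase is under way. Each phase starts at a mobile state, so it contains a $(j+1)$-jump with probability at least $p$. The expected number of phases is at most $1/p$, and the claim follows. It also holds for the reversed chain, by the other inequality of (7).

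A step $(s,s+1)$ is marked for $C$ only if the chain visits $C$ before completing a $(j+1)$-jump, either forwards from time $s+1$ or backwards from time $s$. Therefore $\sum w(a,r)h(u,v)\le2\Gamma$ when $P(u,v)>0$. For the other pairs this sum is at most 2.

Dividing all weights by $2\Gamma=O(q^{12})$ gives property 3. The right side of (8) is $\Omega(n/q^6)$, which gives property 4. □

## 3 A First-Order Improvement for Separated Bids

When bids are separated, exchanging a bounded amount of load already changes a bidder's count. We can then use one direction per bidder and let other bidders absorb the imbalance. No enumeration is needed.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property for all $\beta,\gamma\in(0,1]$. On $\gamma$-separated instances with $b_{ij}\le\beta B_i$, Algorithm 2 has expected profit at least $(1-\beta/4+c\gamma^2\beta)\mathrm{OPT}$. Its running time is polynomial, with an exponent independent of $\beta$ and $\gamma$.*

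Discard bidders with no positive bid, and take $a_i=\max_jb_{ij}$. Moves now consist only of transfers. Call $j$ a *top* keyword of $i$ if $b_{ij}=a_i$. Let $n_i(x)$ be the fractional number of top keywords that $i$ holds, and let $\psi_i(x)=\|n_i(x)-\theta_i(x)\|$. Then
$$\theta_i(x)\in[\tfrac14,\tfrac34]\quad\Longrightarrow\quad g_i(x)\ge\min(\psi_i(x),\gamma/16)^2.\tag{9}$$
To check this, let $\psi$ be the minimum on the right and put $d=|\theta-\theta_i(x)|$. The case $d\ge\psi$ is immediate. If $d<\psi$, use the fact that $N_i(x,u)=n_i(x)$ for a $\gamma$ fraction of the thresholds. The expression defining $g_i$ is then at least
$$d^2+\tfrac\gamma8(\psi-d)\ge d^2+2\psi(\psi-d)\ge\psi^2.$$

Let $Q$ be the set of bidders with $|\theta_i^0-\frac12|\le0.02$, and put $t=\gamma/16$. For a signed combination $y$ of transfers, define the linear function
$$\phi_i(y)=n_i(x[y])-n_i(x^0)-\frac{\delta_i(y)}{2a_i}.$$
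Program (Q) has as variables a feasible move $\bar z$, signed combinations $y^i$ and numbers $m_i\in[0,1]$ for $i\in Q$, and numbers $e_k^i,f_k^i,s_k$ for $i\in Q$, $k\in U$. Its constraints are
$$\sum_i|y^i|\le2\bar z\ \text{ on every arc},\qquad\phi_i(y^i)\ge m_i/4,$$
$$\delta_k(y^i)=e_k^i+f_k^i,\qquad\sum_i|e_k^i|\le a_k,\qquad\sum_i|f_k^i|\le4s_k.$$
Put $r_k=R_k(\delta_k(\bar z)/2-s_k)+R_k(\delta_k(\bar z)/2+s_k)$. The program maximizes
$$\Psi=\frac{t^2}{48}\sum_{i\in Q}a_i(2m_i-1)-\frac{t^2}9\sum_{i,k}\frac{(e_k^i)^2}{a_k}-5t\Big(\kappa(\bar z)+\sum_kr_k\Big).$$
Since $H_k(L)=\max_{y\le L}\{y-((y-B_k+a_k)^+)^2/(4a_k)\}$, this is a convex quadratic program. It can be solved in polynomial time [6].

**Algorithm 2** solves (Q), draws independent $\xi_i$ uniformly from $[-1,1]$, and forms
$$z=t\Big(2\bar z+\sum_i\xi_iy^i\Big).$$
This move is feasible, because $0\le z\le4t\bar z$. The algorithm rounds $x^0$ and $x[z]$ and returns the better result.

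*Proof of Theorem 8.* We show that rounding $x[z]$ gives at least $H(x^0)+\Psi$, and then that $\Psi$ is large whenever rounding $x^0$ is not good enough.

*Rounding.* We have $\delta_k(z)=4tu_k+t\sum_i\xi_ie_k^i$, where $u_k$ lies in the interval $I_k=[\delta_k(\bar z)/2-s_k,\ \delta_k(\bar z)/2+s_k]$. By convexity, (3) and $4t\le1/4$,
$$\mathbb E R_k(\delta_k(z))\le4tr_k+\frac{t^2\sum_i(e_k^i)^2}{12a_k(1-4t)}\le4tr_k+\frac{t^2}{9a_k}\sum_i(e_k^i)^2.$$

Let $i\in Q$, and suppose first that $I_i\subseteq[-a_i,a_i]$. Then $|\delta_i(z)|\le5a_i/16$, so $\theta_i(x[z])$ stays in $[\frac14,\frac34]$ and is affine in $z$. Given all amplitudes other than $\xi_i$, the quantity $n_i(x[z])-\theta_i(x[z])$ is uniform on an interval of length at least $tm_i/2$. By (5) and (9), $\mathbb Eg_i(x[z])\ge t^2m_i^2/48$.

If instead $I_i\not\subseteq[-a_i,a_i]$, then (3) gives $r_i\ge a_i/5$. In both cases,
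$$\mathbb E\,a_ig_i(x[z])\ge\frac{t^2}{48}a_i(2m_i-1)-tr_i.$$
Also $\mathbb E\kappa(z)=2t\kappa(\bar z)$. Lemma 1 and (4) now give expected profit at least $H(x^0)+\Psi$.

*A good solution of (Q).* We may assume the hypothesis of Lemma 2 with $\eta=c\gamma^2$, since otherwise rounding $x^0$ suffices. Let $T$ consist of the $i\in Q$ with $|\theta_i^*-\theta_i^0|\le0.01$ and $\psi_i(x^0)\le\gamma/16$. Lemma 2 and (9) give
$$\sum_{i\in T}a_i\ge(1-O(c))A,\qquad\sum_{i\in Q\setminus T}a_i=O(c)A.$$
For $i\in T$ we have $|\delta_i(z^*)|\le0.02a_i$. Moreover, $n_i(x^*)$ is an integer, so $|n_i(x^*)-n_i(x^0)|>1/4$. Let $\sigma_i$ be the sign of this difference.

Split $\delta_i$ into its parts on top keywords and on the other keywords. Let $\chi_k\in\{-1,1\}$ be a sign of $\delta_k(z^*)$. Consider the following system in a move $z$ and further nonnegative variables:
$$\delta_i^{\rm top}(z)=\sigma_i(l_i+\alpha_i),\qquad\delta_i^{\rm rest}(z)=-\sigma_i(l_i+\alpha_i')+\chi_ih_i\qquad(i\in T),$$
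$$\delta_k(z)=\chi_kh_k\qquad(k\notin T).$$
It has a solution with $z=z^*$, $\alpha_i=\alpha'_i=a_i/4$ and $h_k=|\delta_k(z^*)|$. Every variable occurs in at most two equations, and each $\alpha_i$ and $\alpha_i'$ occurs in one. Decompose this solution by Lemma 3. Each piece uses at most two of the variables $\alpha_i,\alpha_i'$.

For $i\in T$, add up all pieces that use $\alpha_i$ or $\alpha_i'$, and denote the coordinates of the sum by a superscript $i$. Put
$$y^i=\sigma_iz^i,\qquad e_k^i=\sigma_i\sigma_k(\alpha_k^i-\alpha_k'^{\,i}),\qquad f_k^i=\sigma_i\chi_kh_k^i,$$
with $e_k^i=0$ for $k\notin T$. Take $\bar z=z^*$ and $s_k=|\delta_k(z^*)|/2$. For $i\in Q\setminus T$, set $y^i$, $m_i$, $e^i$ and $f^i$ to zero.

Each piece belongs to at most two sums. This gives the constraints on $\sum_i|y^i|$ and $\sum_i|f_k^i|$. Next, $e_k^k=0$, and a piece using $\alpha_k$ or $\alpha'_k$ belongs to at most one sum with $i\ne k$. Hence $|e_k^i|\le a_k/4$ and $\sum_i|e_k^i|\le a_k/2$, so $\sum_i(e_k^i)^2\le a_k^2/8$. Finally, $\phi_i(y^i)\ge\frac14-0.01$ for $i\in T$, so we can take $m_i=0.96$.

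Here $r_k=R_k(\delta_k(z^*))$. Therefore
$$\Psi\ge t^2\Big(\frac{0.92}{48}-\frac1{72}\Big)\sum_{i\in T}a_i-\frac{t^2}{48}\sum_{i\in Q\setminus T}a_i-5t\eta A\ge\frac{t^2A}{400}\ge\eta A,$$
provided that $c$ is a sufficiently small absolute constant. Together with (2), this proves the theorem. □

## 4 The Integrality Gap of the Configuration LP

In the configuration LP, each bidder chooses a probability distribution over sets of keywords, and each keyword is used with total probability at most 1. The objective is the total expected payment. Its integrality gap on a class of instances is the infimum of $\mathrm{OPT}$ divided by the LP value.

**Theorem 9.** *As $\beta\to0$, the integrality gap of the configuration LP is:*

1. *at most $1-\beta/4+O(\beta^{3/2})$ on uniform instances with equal budgets, two prices, and $\max_{i,j}b_{ij}\le\beta\min_iB_i$;*
2. *at most $1-\beta/4+O(\beta^2)$ on uniform $1/2$-separated instances with $b_{ij}\le\beta B_i$.*

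*Proof.* For the first claim, let $q$ be the least even integer with $q^2\ge1/\beta$, and put $m=q^2$. There are bidders $0,\dots,2q+1$, each with budget $B=m(m+1)$. For $0\le e\le2q$, bidders $e$ and $e+1$ are the only ones interested in bundle $e$. An even bundle has $m$ keywords of price $m+1$, and an odd bundle has $m+1$ keywords of price $m$. Each of the two end bidders also has $m/2$ private keywords of price $m+1$.

In the LP, an inner bidder takes either adjacent bundle with probability $1/2$. An end bidder takes its private keywords and a random half of its bundle. The value is $(2q+2)B$, which is also the total price of all keywords.

Consider an integral allocation. We may assume that every keyword goes to an interested bidder. Let $B/2+\tau_e$ be the total price that bidder $e$ receives from bundle $e$, and put $\tau_{-1}=\tau_{2q+1}=0$. The load of bidder $e$ is $B+\tau_e-\tau_{e-1}$. So the profit falls short of the LP value by $\frac12\sum_e|\tau_e-\tau_{e-1}|$.

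For even $e$ we have $\tau_e=k_e(m+1)$ with $k_e$ an integer. For odd $e$ between 1 and $2q-1$ we have $\tau_e\in m(\mathbb Z+\frac12)$. If some $|k_e|\ge q/2$, the sum is at least $q(m+1)$. Otherwise each of the $2q$ inner bidders contributes at least $m/2-q/2$. In both cases the fraction lost is at least
$$\frac{q(m-q)/2}{(2q+2)m(m+1)}=\frac{q-1}{4(q+1)(q^2+1)}=\frac\beta4-O(\beta^{3/2}).$$

For the second claim, we pad the half-integral case of the construction of Kalaitzis et al. [5] with private keywords. Let $K=\lceil1/\beta\rceil$. Two bidders have budget $K$ and $K-1$ private keywords of price 1 each, and they share one more keyword of price 1. Each of them also shares $2K$ keywords of price $1/(2K)$ with its own partner, whose budget is $1/2$.

In the LP, each of the two bidders takes its private keywords together with either the shared expensive keyword or all of its cheap ones, with equal probability. Each partner takes a random half of its cheap keywords. The value is $2K+1$.

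In an integral allocation, one of the two bidders misses the shared expensive keyword. It and its partner then pay at most $K$ in total. So $\mathrm{OPT}\le2K+\frac12$, and the fraction lost is at least $1/(4K+2)=\beta/4-O(\beta^2)$. □

For all sufficiently small $\beta$, the ratio of Theorem 4 exceeds the first bound, and the ratio of Theorem 8 with $\gamma=1/2$ exceeds the second.

## References

1. Andelman, N., Mansour, Y.: Auctions with budget constraints. In: SWAT 2004 (LNCS 3111), 26–38
2. Azar, Y., Birnbaum, B., Karlin, A.R., Mathieu, C., Nguyen, C.T.: Improved approximation algorithms for budgeted allocations. In: ICALP 2008
3. Chakrabarty, D., Goel, G.: On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP. SIAM J. Comput. **39**(6) (2010)
4. Kalaitzis, C.: An improved approximation guarantee for the maximum budgeted allocation problem. In: SODA 2016, 1048–1066
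5. Kalaitzis, C., Mądry, A., Newman, A., Poláček, L., Svensson, O.: On the configuration LP for maximum budgeted allocation. Mathematical Programming **154** (2015)
6. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**(5) (1980)
7. Mehta, A., Saberi, A., Vazirani, U., Vazirani, V.: Adwords and generalized online matching. J. ACM **54**(5) (2007)
8. Morris, B., Peres, Y.: Evolving sets, mixing and heat kernel bounds. Probab. Theory Related Fields **133** (2005)
9. Rockafellar, R.T.: The elementary vectors of a subspace of $R^N$. In: Combinatorial Mathematics and Its Applications (1969)
10. Shmoys, D., Tardos, É.: An approximation algorithm for the generalized assignment problem. Mathematical Programming **62** (1993) 461–474
11. Srinivasan, A.: Budgeted allocations in the full-information setting. In: APPROX 2008, 247–253
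12. Viswanathan, V.: Improved hardness results for Nash social welfare, budgeted allocation and GAP via the Unique Games Conjecture. arXiv:2605.27098 (2026)
13. Viswanathan, V.: A better-than-$e^{1/e}$ approximation algorithm for Nash social welfare under additive valuations. arXiv:2607.13340 (2026)
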